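\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{\sf\bfseries Asymptotically optimal noise reversal and conversion for unknown quantum channels of full Kraus rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many uses of an unknown quantum channel can be recovered from $n$ uses of a noisy version of it. More generally, we consider two smooth families of finite-dimensional channels of full Kraus rank, indexed by the same unknown parameter, where the first family is injective with injective derivative. Around every parameter value, we find the optimal rate $m/n$ at which $n$ calls to the first channel can simulate $m$ calls to the second with vanishing total error. The rate is given by a single-letter formula in two Fisher information matrices. Every smaller rate is achieved by a simulator which works inside any adaptive circuit without knowing the circuit. No larger rate is possible, even with indefinite causal order and with all inputs supplied at once. We also find the optimal rate when the calls must be made in advance and stored. For a completely unknown full rank channel followed by known invertible noise, the reversal rate equals that of its Choi state, and storage divides it by exactly the input dimension. Depolarized gates are treated as an example.
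\end{abstract}

\tableofcontents

\section{Introduction}

A quantum channel is a completely positive, trace preserving map between matrix algebras. A non-unitary channel $\cC$ on $M(\mathbb C^d)$ cannot be undone on one system in an unknown state. Bowles, Gu\c t\u a and Adesso \cite{BGA} showed that it can be undone on a large ensemble, if part of the ensemble is given up. For a linearly invertible $\cC$, and around a full rank state with distinct eigenvalues, they found the largest ratio $m/n$ for which $\cC(\rho)^{\otimes n}$ can be turned into $\rho^{\otimes m}$ with vanishing error. Their tool was local asymptotic normality (LAN) \cite{KG}, which replaces the ensemble by a Gaussian state. Conversion rates for unknown \emph{states} have since been understood much further. Yamaguchi and Tajima \cite{YT} determined them for arbitrary orbits of compact Lie groups, and Kazi and Marvian \cite{KM} attained the optimal qubit rates with SWAP tests.

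In this paper the unknown object is a \emph{process}. A device should implement an unknown channel $\cT$, but it suffers from known noise and implements, say, $\cC\circ\cT$. We are allowed $n$ calls to the noisy device, and we want to offer $m$ calls to the intended one:
\begin{equation}\label{eq:problem}
n\text{ calls to }\cC\circ\cT\quad\longmapsto\quad m\text{ calls to }\cT .
\end{equation}
The substitute has to work in every circuit in which $\cT$ could be used, with an error that vanishes for the circuit as a whole. We study \eqref{eq:problem} as a case of the general problem of converting calls to a source $\cS_\theta$ into calls to a target $\cT_\theta$, with $\theta$ unknown.

Two difficulties appear which have no counterpart for states. First, the source may be probed with entangled and adaptively chosen inputs \cite{CDP}, or even without a definite causal order \cite{OCB}. Second, the inputs to the target are chosen by someone else. They arrive one at a time, they may be entangled with systems we cannot reach, and they may depend on $\theta$. Which information about $\theta$ is needed depends on these inputs, so we do not know in advance what to extract from the source.

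Earlier work on channels addresses neighbouring questions. The asymptotic precision of estimating one channel parameter was found by Zhou and Jiang \cite{ZJ}, and was shown in \cite{KGAD} not to improve with adaptivity or causal superpositions. Sekatski, Guryanova, Kothakonda and Skotiniotis \cite{SGKS} used such bounds to limit the replication of several noisy families to a linear rate. The purification of noisy unitaries into \emph{one} output gate goes back to \cite{DC}, and its asymptotic fidelity is studied in \cite{N1,N2}. Li and Cheng \cite{LC} determined the cost of one use of the Petz map of an unknown unital channel, which is a different kind of reversal. We are not aware of a previous formula for the rate in \eqref{eq:problem}.

Our solution passes the information about $\theta$ through a small Gaussian \emph{buffer}:
\begin{equation}\label{eq:scheme}
\text{calls to }\cS_\theta\ \xrightarrow{\ \text{refill}\ }\ \text{Gaussian state }\Phi_z\ \xrightarrow{\ \text{serve}\ }\ \text{calls to }\cT_\theta .
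\end{equation}
Each request is answered by a weak interaction with the buffer. Weak interactions with the source then repair the disturbance, so that the buffer stays in the same state. There is one buffer for each of finitely many types of input, and a randomized forecast decides which one serves the next request.

We assume throughout that the channels are finite-dimensional, have full Kraus rank and are $C^2$ in $\theta$, and that $\theta\mapsto\cS_\theta$ is injective with injective derivative. Under these assumptions we prove the following.
\begin{itemize}
\item The optimal rate around $\theta$ is $1/c(\theta)$, where $c(\theta)$ is computed from a single use of each channel by formula \eqref{eq:cost}. Every smaller rate is achieved against all adaptive circuits, with error $O(m^{-1/20})$. No larger rate is achievable, even by causally indefinite protocols which receive all $m$ inputs together (Theorem \ref{thm:main}).
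\item If all calls to the source must precede the first request, the optimal rate is given by the same formula with two quantifiers exchanged (Theorem \ref{thm:store}). This is a linear-rate version, for noisy channels, of the storage and retrieval problem for unitaries \cite{Bisio}.
\item For a completely unknown $\cT$ and a linearly invertible $\cC$, the rate in \eqref{eq:problem} equals the state reversal rate of the Choi state of $\cT$ under $\id\otimes\cC$. With storage it is smaller by exactly the input dimension (Corollary \ref{cor:reversal}). For an input of dimension at least two, the optimal rate therefore cannot be reached by first turning the calls into a state and then applying LAN.
\end{itemize}
For one-dimensional inputs we recover the rate of \cite{BGA}, without the assumption of distinct eigenvalues.

Several ingredients are borrowed. The information matrix is the right logarithmic derivative (RLD) information of channels \cite{Hayashi,KW}. Writing a small perturbation of a channel as a biased coin is the classical simulation method of \cite{Matsumoto,DKG}. Our way of probing the source plays the role that error correction and squeezing play in \cite{ZJ}. The use of a catalyst which need not be supplied, because it hardly depends on the oracle, resembles \cite{BY}. The forecasts are a variant of calibrated forecasts \cite{FV}, and we obtain them by Hart's minimax argument \cite{Hart}.

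Section \ref{sec:buffer} introduces the buffer, and section \ref{sec:fisher} reviews the information matrix of a channel. Section \ref{sec:main} contains the main results, which are applied to depolarizing noise in section \ref{sec:example}. Section \ref{sec:concl} concludes. The two theorems are proved in the appendices.

\section{A Gaussian buffer}\label{sec:buffer}

\subsection{Gaussian states and two identities}

Let $k$ be even, and let $\Sigma$ be a positive definite complex $k\times k$ matrix for which $\Omega=2\operatorname{Im}\Sigma$ is invertible. The \emph{buffer with matrix $\Sigma$} consists of $k/2$ bosonic modes, with coordinates $Z_1,\dots,Z_k$ satisfying $[Z_i,Z_j]=i\Omega_{ij}$. We write $\Phi_z$ for its Gaussian state with mean $z\in\mathbb R^k$ and covariance $\operatorname{Re}\Sigma$. This state exists because $\operatorname{Re}\Sigma+\frac i2\Omega=\Sigma\ge0$. Define the vectors of operators
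\[
G=-\Omega^{-1}Z,\qquad b=i\Sigma G=\tfrac12Z+i(\operatorname{Re}\Sigma)G .
\]
Then $[Z_i,G_j]=i\delta_{ij}$, so that $\Phi_z=e^{-iz\cdot G}\Phi_0e^{iz\cdot G}$ and
\begin{equation}\label{eq:lip}
\|\Phi_z-\Phi_0\|_1=O(|z|).
\end{equation}
For a vector $z$ and a matrix $K$, put
\[
\cH_z(\phi)=-i\sum_jz_j[G_j,\phi],\qquad
\cG[K](\phi)=\sum_{i,j}K_{ij}\Big(G_j\phi G_i-\tfrac12\{G_iG_j,\phi\}\Big).
\]
Substituting $b=i\Sigma G$ gives
\begin{equation}\label{eq:bG}
\sum_{i,j}K_{ij}\Big(b_j\phi b_i^*-\tfrac12\{b_i^*b_j,\phi\}\Big)=\cG[\Sigma K\Sigma](\phi).
\end{equation}

\begin{lemma}\label{lem:buffer}
For every $z\in\mathbb R^k$,
\begin{align}
b_j\Phi_z+\Phi_zb_j^*&=z_j\Phi_z,\label{eq:read}\\
\big(\cH_z+2\cG[\Sigma]\big)(\Phi_z)&=0.\label{eq:balance}
\end{align}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:read} is $\frac12\{Z_j,\Phi_z\}+i\sum_l(\operatorname{Re}\Sigma)_{jl}[G_l,\Phi_z]$. On the Wigner function $W(\zeta)$ this operation acts as $\zeta_j+\sum_l(\operatorname{Re}\Sigma)_{jl}\partial_l$. Since $W$ is the normal density with mean $z$ and covariance $\operatorname{Re}\Sigma$, the result is $z_jW$.

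Next, $\sum_j\Sigma_{ij}G_j=-ib_i$ and $\sum_i\Sigma_{ij}G_i=ib_j^*$. Therefore
\[
2\cG[\Sigma](\phi)=\sum_{i,j}\Sigma_{ij}\big([G_j\phi,G_i]+[G_j,\phi G_i]\big)=i\sum_j[G_j,\,b_j\phi+\phi b_j^*],
\]
and \eqref{eq:balance} follows from \eqref{eq:read}.
\end{proof}

Identity \eqref{eq:read} will let a weak coupling read the unknown $z$, to first order, without changing the buffer or becoming correlated with it. Identity \eqref{eq:balance} will balance the second order. There the source supplies the drift $\cH_z$, and each arrow in \eqref{eq:scheme} accounts for one copy of $\cG[\Sigma]$.

\subsection{Weak couplings}\label{sec:weak}

All our couplings have the form $e^{-i\varepsilon H}$ with $H=\sum_jh_j\otimes G_j$, where the $h_j$ are Hermitian matrices of bounded size and norm. Such an $H$ is essentially selfadjoint on the finite-particle vectors, which are analytic for it. For a Hilbert--Schmidt operator $\xi$, the spectral theorem gives
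\[
\Big\|\Big(e^{-i\varepsilon H}-\sum_{l<q}\frac{(-i\varepsilon H)^l}{l!}\Big)\xi\Big\|_2\le\frac{\varepsilon^q}{q!}\|H^q\xi\|_2 .
\]
Gaussian states have finite moments of all orders. So, on operators $\rho\otimes f\Phi_zg$, with $f$ and $g$ polynomials in the coordinates, a bounded number of couplings and finite-dimensional maps can be expanded in powers of $\varepsilon$, with the usual remainders in trace norm. The estimates are uniform for bounded $z$. Because $\rho$ lives in a fixed finite dimension, they also hold uniformly when $\rho$ is correlated with an arbitrary reference system.

As a first instance, let $K\ge0$ be bounded. Take an ancilla in the state $|0\rangle$, vectors $f_j\perp|0\rangle$ with $\langle f_i,f_j\rangle=K_{ij}$, and $h_j=|f_j\rangle\langle0|+|0\rangle\langle f_j|$. Coupling and then discarding the ancilla gives the \emph{noise step}
\begin{equation}\label{eq:noise}
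\Phi_z\longmapsto\Phi_z+\varepsilon^2\cG[K](\Phi_z)+O(\varepsilon^3).
\end{equation}

\section{Quick review of the information matrix of a channel}\label{sec:fisher}

Let $A$ and $B$ be Hilbert spaces of dimensions $d_A\ge1$ and $d_B\ge2$. A linear map $\cN:M(A)\to M(B)$ has Choi operator $J=\sum_{i,j}|i\rangle\langle j|\otimes\cN(|i\rangle\langle j|)$. It is a channel when $J\ge0$ and $\Tr_BJ=\one$, and it has \emph{full Kraus rank} (briefly, full rank) when $J>0$. Identity maps on reference systems are left implicit.

Fix a basis $Y_1,\dots,Y_k$ of the real space of Hermitian operators on $A\otimes B$ with $\Tr_BY=0$, so that $k=d_A^2(d_B^2-1)$. Let $\cY_j$ be the map with Choi operator $Y_j$. Every channel has coordinates $x\in\mathbb R^k$, defined by $J=\one/d_B+\sum_jx_jY_j$. For a full rank channel, the RLD information matrix at the input $\sigma$ is \cite{Hayashi,KW}
\begin{equation}\label{eq:F}
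F(\sigma)_{ij}=\Tr\big[(\sigma^T\otimes\one)\,Y_jJ^{-1}Y_i\big].
\end{equation}
It is linear in $\sigma$, positive semidefinite for $\sigma\ge0$, and positive definite for $\sigma>0$.

We will use $F(\sigma)$ as a Gram matrix. Given an operator $M$ from an auxiliary space $E$ to $A\otimes B$, define $V[M]:A\to B\otimes E$ by $V[M]|i\rangle=\sum_\mu(\langle i|\otimes\one)M|\mu\rangle\otimes|\mu\rangle$. Directly from the definition,
\begin{equation}\label{eq:dil}
\rho\longmapsto\Tr_E\big(V[M_1]\,\rho\,V[M_2]^*\big)\quad\text{has Choi operator}\quad M_1M_2^* .
\end{equation}
Thus $V=V[J^{1/2}]$ is a Stinespring isometry of the channel, and $P_j=V[Y_jJ^{-1/2}]$ satisfies
\begin{equation}\label{eq:P}
\Tr_E(P_j\rho V^*)=\Tr_E(V\rho P_j^*)=\cY_j(\rho),\qquad V^*P_j=0,\qquad \Tr(\sigma P_i^*P_j)=F(\sigma)_{ij}.
\end{equation}

Let $\psi\in R\otimes A$ be a unit vector and let $O_1,O_2,\dots$ be observables on $R\otimes B$. Their \emph{noise matrix} for the channel $\cN$ is
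\begin{equation}\label{eq:N}
N_{ij}=\big\langle\psi,\big(\cN^*(O_iO_j)-\cN^*(O_i)\cN^*(O_j)\big)\psi\big\rangle=\langle\xi_i,\xi_j\rangle,\qquad \xi_j=(\one-VV^*)O_jV\psi ,
\end{equation}
where $V$ is any Stinespring isometry of $\cN$. This is the part of their complex covariance which is produced by the channel and not by the probe.

\begin{lemma}\label{lem:dual}
Let $\cN$ have full rank, let $\sigma>0$ be a state, and let $\psi=\sum_i\sqrt{\sigma^T}|i\rangle\otimes|i\rangle$ be its purification. There are observables $O_1,\dots,O_k$ with $\Tr[O_i\,\cY_j(|\psi\rangle\langle\psi|)]=\delta_{ij}$, and their noise matrix is $F(\sigma)^{-1}$.
\end{lemma}

\begin{proof}
The operators $\cY_j(|\psi\rangle\langle\psi|)=\sqrt{\sigma^T}\,Y_j\sqrt{\sigma^T}$ are Hermitian and linearly independent, so the $O_i$ exist. By \eqref{eq:P}, $\langle\xi_i,P_j\psi\rangle=\delta_{ij}$. The vectors $\xi_i$ and $P_j\psi$ lie in the range of $\one_R\otimes(\one-VV^*)$, which has dimension $d_A^2d_B^2-d_A^2=k$. They are therefore dual bases of this space, and their Gram matrices are inverse to each other.
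\end{proof}

\section{Optimal conversion and reversal of unknown channels}\label{sec:main}

Let $\Theta$ be an open subset of a Euclidean space. We are given a source $\cS_\theta:M(A')\to M(B')$ and a target $\cT_\theta:M(A)\to M(B)$, and we assume:
\begin{itemize}
\item[(H1)] both families are $C^2$ in $\theta\in\Theta$ and consist of finite-dimensional channels of full Kraus rank;
\item[(H2)] the map $\theta\mapsto\cS_\theta$ is injective and has injective derivative.
\end{itemize}
The Choi operator, coordinates and information matrix of the target are $J_\theta$, $x(\theta)$ and $F_\theta$. Those of the source carry a prime.

A \emph{user} is a quantum circuit with $m$ slots for a channel from $A$ to $B$. It has arbitrary memory and arbitrary operations between the slots, and it may depend on $\theta$. A \emph{simulator} is a circuit with its own memory which makes at most $n$ calls to $\cS_\theta$. It receives $m$ inputs in turn and returns each output before it receives the next input. It depends neither on $\theta$ nor on the user. Its risk is
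\[
\mathcal R(\theta)=\sup_{\text{users}}\|\omega_{\rm sim}-\omega_{\rm true}\|_1,
\]
where $\omega_{\rm sim}$ and $\omega_{\rm true}$ are the final states of the user when its slots are filled by the simulator and by $\cT_\theta$, respectively. The \emph{optimal rate at $\theta_0$} is the supremum of all $r$ for which there are simulators with $n\le m/r$ whose risk tends to zero uniformly on a neighbourhood of $\theta_0$.

For the converse we allow more protocols and demand less of them. A \emph{general protocol} is a completely positive map $\Xi$ which sends every tensor product of $n$ Choi operators of channels $A'\to B'$ to the Choi operator of a channel $A^{\otimes m}\to B^{\otimes m}$. We write $\Xi[\cS]$ for the channel obtained from $n$ copies of $\cS$. This class includes protocols without a definite causal order. It also includes every simulator, run with all inputs available from the start, and then $\|\Xi[\cS_\theta]-\cT_\theta^{\otimes m}\|_\diamond\le\mathcal R(\theta)$.

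Call a \emph{real} matrix $L$ \emph{admissible} at $\theta$ if $L\,Dx'(\theta)=Dx(\theta)$, where $D$ denotes the Jacobian. We say that an operator $\tau\ge0$ on $A'$ \emph{covers} a state $\sigma$ on $A$ if
\begin{equation}\label{eq:cover}
L^TF_\theta(\sigma)L\le F'_\theta(\tau)\qquad\text{for some admissible }L ,
\end{equation}
as an inequality between complex Hermitian matrices. Define
\begin{align}
c(\theta)&=\sup_\sigma\ \inf\{\Tr\tau:\ \tau\text{ covers }\sigma\},\label{eq:cost}\\
c_{\rm st}(\theta)&=\inf\{\Tr\tau:\ \tau\text{ covers every state }\sigma\}.\label{eq:coststore}
\end{align}
Both are finite, since (H2) provides an admissible $L$ and $F'_\theta(\one)>0$. For fixed $\sigma>0$ the infimum in \eqref{eq:cost} is a semidefinite program in $(\tau,L)$, because the inequality in \eqref{eq:cover} is equivalent to
\begin{equation}\label{eq:block}
\begin{pmatrix}F_\theta(\sigma)^{-1}&L\\ L^T&F'_\theta(\tau)\end{pmatrix}\ge0 .
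\end{equation}
One may think of $\sigma$ as the user's input. To pay for it, the simulator makes $\Tr\tau$ calls to the source with input $\tau/\Tr\tau$.

\begin{theorem}\label{thm:main}
Under {\rm(H1)} and {\rm(H2)}, the optimal rate at $\theta$ is $1/c(\theta)$. More precisely:
\begin{itemize}
\item[\rm(i)] Let $\Theta_0\subset\Theta$ be compact and let $\gamma>\sup_{\Theta_0}c$. There are simulators with $n\le\gamma m$ whose risk is $O(m^{-1/20})$, uniformly on a neighbourhood of $\Theta_0$.
\item[\rm(ii)] Let $\Xi_m$ be general protocols with $n\le\gamma m$, and suppose that for every fixed $u$
\[
\big\|\Xi_m[\cS_{\theta_0+u/\sqrt m}]-\cT_{\theta_0+u/\sqrt m}^{\otimes m}\big\|_\diamond\longrightarrow0 .
\]
Then $\gamma\ge c(\theta_0)$.
\end{itemize}
\end{theorem}

The two parts are proved in appendices \ref{app:ach} and \ref{app:conv}. Together they show that the rate is the same for adaptive and for parallel users, and that indefinite causal order does not raise it.

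A simulator, or a general protocol, is \emph{storing} if it first uses all its calls to prepare a state, and afterwards serves the user from that state alone. The next result is proved in appendix \ref{app:store}.

\begin{theorem}\label{thm:store}
Under {\rm(H1)} and {\rm(H2)}, both parts of Theorem \ref{thm:main} hold for storing simulators and storing protocols, with $c_{\rm st}$ in place of $c$. The optimal rate with storage is therefore $1/c_{\rm st}(\theta)$.
\end{theorem}

We now return to reversal. Let $\Theta$ be the set of all full rank channels $\cT$ from $A$ to $B$. Let the source be $\cC\circ\cT\circ\cC_0$, where $\cC$ and $\cC_0$ are known channels on $B$ and on $A$, invertible as linear maps. Invertibility forces $\cC(\one)>0$, so (H1) and (H2) hold. There is exactly one admissible $L$, namely the inverse of the action of the noise on coordinates. The infimum in \eqref{eq:cost} is then convex in $\sigma$, and it suffices to consider pure states. When the noise acts only after the channel, both optimizations can be carried out.

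\begin{corollary}\label{cor:reversal}
Let $\cT$ be a completely unknown full rank channel with Choi operator $J$, and let the source be $\cC\circ\cT$, with $\cC$ known and invertible as a linear map. Write $X'=(\id\otimes\cC)(X)$ and
\begin{equation}\label{eq:kappa}
\kappa=\max\left\{\frac{\Tr(XJ^{-1}X^*)}{\Tr(X'J'^{-1}X'^*)}:\ X\in M(A\otimes B),\ \Tr_BX=0,\ X\ne0\right\}.
\end{equation}
The optimal reversal rate at $\cT$ is $1/\kappa$, and the optimal rate with storage is $1/(d_A\kappa)$. Moreover, $1/\kappa$ is also the optimal rate for reversing $\id\otimes\cC$ on copies of a completely unknown state, at the state $J/d_A$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:cover} reads
\[
\Tr(\sigma^TXJ^{-1}X^*)\le\Tr(\tau^TX'J'^{-1}X'^*)\qquad\text{whenever }\Tr_BX=0 .
\]
We claim that this holds exactly when $\tau\ge\kappa\sigma$. Left multiplication by an operator on $A$ preserves the constraint on $X$ and commutes with $X\mapsto X'$. Applying \eqref{eq:kappa} to $\sqrt{\sigma^T}X$ proves sufficiency. For necessity, note that the numerator and the denominator in \eqref{eq:kappa} are both additive over the pieces $|i\rangle\langle i|X$. The maximum is therefore attained at some $X=|i\rangle\langle i|X$. Testing the condition on $|v\rangle\langle i|X$ gives $\kappa\langle v|\sigma^T|v\rangle\le\langle v|\tau^T|v\rangle$ for all $v$, which proves the claim. Hence $c=\kappa$. An operator $\tau$ covers all states exactly when $\tau\ge\kappa\one$, so $c_{\rm st}=d_A\kappa$.

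A state is a channel with one-dimensional input. By the first part, the cost of the state problem is \eqref{eq:kappa} with the weaker constraint $\Tr X=0$. Write such an $X$ as $X_0+(M\otimes\one)J$ with $M=\Tr_BX$, so that $\Tr_BX_0=0$. Its numerator and denominator exceed those of $X_0$ by the same amount $\Tr MM^*$. The Schwarz inequality $X'J'^{-1}X'^*\le(XJ^{-1}X^*)'$ gives $\kappa\ge1$, so the maximum is unchanged.
\end{proof}

For $d_A=1$, Lemma \ref{lem:dual} identifies $F^{-1}$ with the complex covariance matrix of the coordinate observables, and \eqref{eq:cover} becomes the matrix inequality of \cite{BGA}. For $\cC=\id$, the corollary says that $n$ calls to a completely unknown full rank channel can be stored and later retrieved as $(1-o(1))\,n/d_A$ calls, and that this fraction is optimal.

\section{Example: reversal of depolarizing noise}\label{sec:example}

Let $\cD_p(\rho)=p\rho+(1-p)\Tr(\rho)\one/d$, and let $\mathcal U$ be an unknown unitary gate on $\mathbb C^d$. For $0<p<q<1$, we want to purify calls to $\cD_p\circ\mathcal U$ into calls to $\cD_q\circ\mathcal U$. The Choi operator of $\cD_p\circ\mathcal U$ is
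\[
d\lambda_0(p)\,\Pi+d\lambda_1(p)(\one-\Pi),\qquad \lambda_1(p)=\frac{1-p}{d^2},\quad\lambda_0(p)=p+\lambda_1(p),
\]
where $\Pi$ projects onto a maximally entangled vector.

We first ignore the form of the channel and apply Corollary \ref{cor:reversal} with $\cC=\cD_{p/q}$. If $\Tr_BX=0$, then $X'=(p/q)X$. The ratio in \eqref{eq:kappa} is thus at most $(q/p)^2\lambda_1(p)/\lambda_1(q)$, with equality when $X\Pi=0$. A nonzero $X$ with $X\Pi=0$ and $\Tr_BX=0$ exists because $d^4>2d^2$. The optimal rate is therefore
\begin{equation}\label{eq:r0}
r_0=\frac{p^2(1-q)}{q^2(1-p)}
\end{equation}
in every dimension. With storage it is $r_0/d$.

The promise that the channel is a depolarized unitary helps little in large dimension. For this smaller family, the tangent vectors of the source are $Y_H=-ipd\,[H,\Pi]$, with $H$ a traceless Hermitian operator on $B$. Summing over a basis with $\Tr H_aH_b=d\delta_{ab}$ gives
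\[
\sum_a\Tr_B\big(Y_{H_a}J'^{-1}Y_{H_a}\big)=p^2(d^2-1)\Big(\frac1{\lambda_0(p)}+\frac1{\lambda_1(p)}\Big)\one ,
\]
and the same formula holds for the target with $q$ in place of $p$. Every admissible $L$ maps the first set of tangent vectors to the second. Hence \eqref{eq:cover} forces $\Tr\tau\ge q^2\lambda_1(q)^{-1}\big/\big[p^2(\lambda_0(p)^{-1}+\lambda_1(p)^{-1})\big]$. The optimal rate $r^\star$ for purifying an unknown depolarized gate thus satisfies
\[
r_0\le r^\star\le r_0\Big(1+\frac{1-p}{p\,d^2}\Big).
\]

Noise which acts \emph{before} the channel behaves differently. Let $\cT$ be a completely unknown qubit channel, let the source be $\cT\circ\cD_p$, and consider the point $J=\one/2$. Condition \eqref{eq:cover} reduces to
\[
\Tr(\sigma^TMM^*)\le\Tr\big(\tau^T\cD_p(M)\cD_p(M)^*\big)\qquad\text{for all }M\in M(\mathbb C^2).
\]
By convexity and symmetry we may take $\sigma=|0\rangle\langle0|$ and $\tau=\operatorname{Diag}(t_0,t_1)$. The off-diagonal and the diagonal entries of $M$ give, respectively,
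\[
t_0\ge\frac1{p^2},\qquad\frac{(1+p)^2}{t_0}+\frac{(1-p)^2}{t_1}\le4p^2 .
\]
The trace is smallest at $t_0=1/p^2$ and $t_1=(1-p)/[p^2(3+p)]$. The optimal rate is $p^2(3+p)/4$, whereas it is $p^2$ when the same noise acts after the channel. Here the optimal input $\tau/\Tr\tau$ for the source is mixed, although the user's input is pure.

\section{Conclusions}\label{sec:concl}

Under (H1) and (H2), we have determined the rate at which calls to one unknown channel can be exchanged for calls to another, with and without storage. This extends the reversal theory of \cite{BGA} from ensembles of states to processes used inside arbitrary circuits. The protocol is built from weak couplings to a number of bosonic modes which does not grow with $m$.

The full rank assumption is used in both directions of the proof. Channels on the boundary, noiseless unitaries among them, are not covered. Our constants depend on the two families and on the gap to the optimal rate, and we have not optimized the exponent $1/20$ or the computational cost. The risk at and above the optimal rate remains to be determined.

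\appendix

\section{Proof of Theorem \ref{thm:main}(i)}\label{app:ach}

\subsection{Choice of the buffers}

Fix $c_1$ with $\sup_{\Theta_0}c<c_1<\gamma$. If the number $k$ of target coordinates is odd, append $Y_{k+1}=0$, $x_{k+1}=0$, and a zero row to each $L$. We may thus assume that $k$ is even. For small $\delta\ge0$ put $J^\delta_\theta=J_\theta-\delta\one/d_B$, and define $F^\delta_\theta$ by \eqref{eq:F} with $J_\theta^\delta$ in place of $J$.

\begin{lemma}\label{lem:cover}
There are a compact neighbourhood $\Theta_1\subset\Theta$ of $\Theta_0$, a number $\delta\in(0,1)$ with $J_\theta^\delta>0$ on $\Theta_1$, and finitely many triples $(\tau_a,L_a(\cdot),\Sigma_a)$ with the following properties. Each $\tau_a$ is positive definite with trace $c_1$. Each $L_a(\theta)$ is admissible at $\theta$ and continuous in $\theta$. Each $\Sigma_a$ is positive definite with invertible imaginary part. For every $\theta\in\Theta_1$ and every state $\sigma$, some label $a$ satisfies
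\begin{equation}\label{eq:sandwich}
N_a(\theta):=L_a(\theta)F'_\theta(\tau_a)^{-1}L_a(\theta)^T<\Sigma_a,\qquad F_\theta^\delta(\sigma)<\Sigma_a^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\theta_0\in\Theta_0$ and $\sigma$, and choose $\tau,L$ as in \eqref{eq:cover} with $\Tr\tau<c_1$. After adding a multiple of $\one$ to $\tau$, we have $\tau>0$, $\Tr\tau=c_1$, and strict inequality in \eqref{eq:cover}. With $N=LF'(\tau)^{-1}L^T$, this strict inequality is equivalent to $F(\sigma)^{1/2}NF(\sigma)^{1/2}<\one$. Every $\Sigma>N$ close enough to $N$ therefore satisfies $F(\sigma)<\Sigma^{-1}$. Since $k$ is even, we can choose such a $\Sigma$ with $\operatorname{Im}\Sigma$ invertible. Set
\[
L(\theta)=L+\big(Dx(\theta)-L\,Dx'(\theta)\big)Dx'(\theta)^+,
\]
where $Dx'(\theta)^+$ is the Moore--Penrose left inverse. This matrix is admissible and continuous by (H2), and $L(\theta_0)=L$. By continuity, \eqref{eq:sandwich} holds on a neighbourhood of $(\theta_0,\sigma)$ for all small $\delta$. Finitely many such neighbourhoods cover the product of $\Theta_0$ with the state space, and they also cover the corresponding product for some $\Theta_1$.
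\end{proof}

The simulator will start by computing an estimate $\hat\theta\in\Theta_1$. Until section \ref{sec:end} we fix $\hat\theta$, and we assume that the true parameter satisfies $\theta\in\Theta_1$ and $|\theta-\hat\theta|\le\varepsilon$. All matrices are evaluated at $\hat\theta$. We keep only those labels $a$ for which $N_a<\Sigma_a$ at $\hat\theta$, and we attach to each a buffer with matrix $\Sigma_a$. Put
\[
z=\frac{x(\theta)-x(\hat\theta)}\varepsilon=O(1).
\]
Admissibility and Taylor's theorem give
\begin{equation}\label{eq:Lz}
L_a\big(x'(\theta)-x'(\hat\theta)\big)=\varepsilon z+O(\varepsilon^2).
\end{equation}
By compactness, all implied constants below are independent of $\theta$, $\hat\theta$, $\varepsilon$, the user, and the round length $\ell$ introduced later. We omit the label $a$ when only one buffer is involved.

\subsection{The refill step}

Apply Lemma \ref{lem:dual} to $\cS_{\hat\theta}$ and the state $\tau/c_1$. This gives a probe $\psi$ and observables $O'_\alpha$ with noise matrix $c_1F'(\tau)^{-1}$. The observables $O_j=c_1^{-1}\sum_\alpha L_{j\alpha}O'_\alpha$ then have noise matrix $N/c_1$. Let $V$ be a Stinespring isometry of $\cS_{\hat\theta}$, and put
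\[
H=\sum_jO_j\otimes G_j,\qquad \tilde H=V^*HV=\sum_j\cS_{\hat\theta}^*(O_j)\otimes G_j .
\]
In a \emph{refill step} the simulator prepares $\psi$, applies $e^{i\varepsilon\tilde H}$, calls the source once, applies $e^{-i\varepsilon H}$, and discards everything except the buffer.

Suppose first that the source is $\cS_{\hat\theta}$. We have the expansion
\[
e^{-i\varepsilon H}Ve^{i\varepsilon\tilde H}=V-i\varepsilon(\one-VV^*)HV+\varepsilon^2W_2+\cdots,
\]
where $W_2=-\frac12H^2V+HV\tilde H-\frac12V\tilde H^2$ satisfies $V^*W_2=-\frac12V^*H(\one-VV^*)HV$. The first-order term is orthogonal to the range of $V$, so the buffer does not change at first order. By \eqref{eq:N}, its change at second order is $\varepsilon^2\cG[N/c_1](\Phi_z)$.

The step is linear in the source. The difference $\cS_\theta-\cS_{\hat\theta}$ is $O(\varepsilon)$ and annihilates the trace, so its contribution is
\[
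-i\varepsilon\sum_j\Tr\big[O_j(\cS_\theta-\cS_{\hat\theta})(|\psi\rangle\langle\psi|)\big]\,[G_j,\Phi_z]+O(\varepsilon^3).
\]
By \eqref{eq:Lz}, the trace in this expression is $\varepsilon z_j/c_1+O(\varepsilon^2)$. A refill step therefore acts as
\begin{equation}\label{eq:refill}
\Phi_z\longmapsto\Phi_z+\frac{\varepsilon^2}{c_1}\big(\cH_z+\cG[N]\big)(\Phi_z)+O(\varepsilon^3).
\end{equation}

\subsection{The serving step}

Fix a finite POVM $\{M_y\}_{y\ge1}$ on $A$ whose elements are positive definite and span $M(A)$. We refine the target into an instrument $\cI_\theta$ with a classical \emph{record} $y$. For $y\ge1$ let $\cI_{\theta,y}(\rho)=\delta\Tr(M_y\rho)\one/d_B$, and let $\cI_{\theta,0}$ be the map with Choi operator $J_\theta^\delta$. These maps sum to $\cT_\theta$, and all their Choi operators are positive definite. We write $\cI=\cI_{\hat\theta}$. Since the $M_y$ span $M(A)$, there are Hermitian matrices $\hat\sigma_y$, with $\hat\sigma_0=0$, such that
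\begin{equation}\label{eq:unbiased}
\sum_y\Tr[\cI_y(\rho)]\,\hat\sigma_y=\rho\qquad\text{for all }\rho .
\end{equation}

In this subsection let
\[
V=(1-\delta)^{-1/2}\,V\big[(J^\delta)^{1/2}\big],\qquad P_j=(1-\delta)^{-1/2}\,V\big[Y_j(J^\delta)^{-1/2}\big],\qquad P=\sum_jP_j\otimes b_j .
\]
As in \eqref{eq:P}, $V$ is an isometry and $V^*P=0$. A \emph{serving step} treats one input as follows. With probability $\delta$, the simulator measures $\{M_y\}$, records $y$, and returns the maximally mixed state. Otherwise it records $0$, applies the isometry
\[
e^{\varepsilon(PV^*-VP^*)}V=V+\varepsilon P-\tfrac12\varepsilon^2VP^*P+\cdots,
\]
discards $E$, and returns $B$. The exponential is a coupling of the type considered in section \ref{sec:weak}.

Apply this step to $\rho\otimes\Phi_z$. The zeroth-order term is $\cI(\rho)\otimes\Phi_z$. The first-order term has record $0$, and by \eqref{eq:dil} and \eqref{eq:read} it equals
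\[
\varepsilon\sum_j\cY_j(\rho)\otimes(b_j\Phi_z+\Phi_zb_j^*)=(\cI_{\theta,0}-\cI_0)(\rho)\otimes\Phi_z .
\]
The second-order term has the form $\varepsilon^2\sum_\mu\mathcal E_\mu(\rho)\otimes\phi_\mu$. Here $\phi_\mu$ runs through the operators $b_j\Phi_zb_i^*$, $b_i^*b_j\Phi_z$ and $\Phi_zb_i^*b_j$, and the $\mathcal E_\mu$ are bounded linear maps into the output and the classical record. Since $(1-\delta)\Tr(\rho P_i^*P_j)=F^\delta(\rho)_{ij}$, equation \eqref{eq:bG} gives
\[
\sum_\mu\Tr[\mathcal E_\mu(\rho)]\,\phi_\mu=\cG[\Sigma F^\delta(\rho)\Sigma](\Phi_z).
\]
Define
\[
\cZ_\mu(\rho)=\mathcal E_\mu(\rho)-\sum_y\Tr[\mathcal E_\mu(\hat\sigma_y)]\ \cI_y(\rho)\otimes|y\rangle\langle y| .
\]
By \eqref{eq:unbiased}, each $\cZ_\mu$ annihilates the trace. Altogether, a serving step acts as
\begin{equation}\label{eq:serve}
\begin{split}
\rho\otimes\Phi_z\longmapsto{}&\cI_\theta(\rho)\otimes\Phi_z+\varepsilon^2\sum_y\cI_y(\rho)\otimes|y\rangle\langle y|\otimes\cG[\Sigma F^\delta(\hat\sigma_y)\Sigma](\Phi_z)\\
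&+\varepsilon^2\sum_\mu\cZ_\mu(\rho)\otimes\phi_\mu+O(\varepsilon^3).
\end{split}
\end{equation}

\subsection{Forecasts}

Requests are served in rounds of length $\ell$. A \emph{rule} chooses the buffer $a_t$ for the $t$th request of a round as a function of the earlier records $y_1,\dots,y_{t-1}$ of that round. Put
\[
\ell_a=\#\{t:a_t=a\},\qquad\Delta_a=\sum_{t:\,a_t=a}\big(F^\delta(\hat\sigma_{y_t})-\Sigma_a^{-1}\big),
\]
and let $\Delta_a=\Delta_a^+-\Delta_a^-$ be the decomposition into positive and negative parts. Let $\mathcal P$ be the set of laws of $(y_1,\dots,y_\ell)$ under which the conditional law of each $y_t$, given the past, is $y\mapsto\Tr\cI_y(\sigma_t)$ for some state $\sigma_t$ depending on the past.

\begin{lemma}\label{lem:forecast}
There is a probability distribution on rules such that $\E\sum_a\|\Delta_a^+\|=O(\sqrt\ell)$, uniformly over all laws in $\mathcal P$, when the rule is drawn independently of the records.
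\end{lemma}

\begin{proof}
A law belongs to $\mathcal P$ exactly when, for each past, the vector of joint probabilities of that past and the next record lies in the closed convex cone $\{(\Tr\cI_y(\rho))_y:\rho\ge0\}$. So $\mathcal P$ is convex and compact. There are finitely many rules, and the expectation is bilinear in the two distributions. By the minimax theorem, it suffices to find a good rule for each given law.

Given the law, use Lemma \ref{lem:cover} to choose $a_t$ with $F^\delta(\sigma_t)<\Sigma_{a_t}^{-1}$. Then
\[
\Delta_a\le\sum_t1_{\{a_t=a\}}\,F^\delta(\hat\sigma_{y_t}-\sigma_t),
\]
so $\|\Delta_a^+\|$ is at most the norm of the right side. By \eqref{eq:unbiased}, the right side is a sum of $\ell$ bounded martingale differences. Its expected squared Hilbert--Schmidt norm is therefore $O(\ell)$.
\end{proof}

\subsection{One round}

A round runs as follows.
\begin{enumerate}
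\item Draw a fresh rule from the distribution of Lemma \ref{lem:forecast}. Serve $\ell$ requests, using buffer $a_t$ for the $t$th one.
\item For each $a$, apply $\lceil c_1\ell_a\rceil$ refill steps to buffer $a$.
\item For each $a$, apply $\ell$ noise steps \eqref{eq:noise} to buffer $a$, with matrix
\[
K_a=\ell^{-1}\big[\ell_a(\Sigma_a-N_a)+\Sigma_a\Delta_a^-\Sigma_a\big].
\]
\end{enumerate}
The matrix $K_a$ is positive semidefinite and bounded. Let $\boldsymbol\Phi_z$ be the tensor product of the states $\Phi_z$ of all buffers.

\begin{lemma}\label{lem:round}
Start a round with the user and the buffers in the state $\omega\otimes\boldsymbol\Phi_z$. Let $\omega'$ be the state which the user would reach with $\ell$ calls to $\cT_\theta$. After the round, the state of the user and the buffers differs from $\omega'\otimes\boldsymbol\Phi_z$ by $O(\varepsilon^2\sqrt\ell+\varepsilon^3\ell^2)$ in trace norm.
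\end{lemma}

\begin{proof}
Keep the rule and the records in a classical register. After padding with trivial steps, the round is a fixed sequence of $O(\ell)$ steps controlled by this register, interleaved with the user's operations. We compare this \emph{real} evolution with two others. In the \emph{ideal} evolution each serving step is replaced by $\cI_\theta$, and nothing is done to the buffers. The \emph{reference} evolution is the same, with $\cI$ in place of $\cI_\theta$.

Write the difference between the real and the ideal final states as a telescoping sum. In the term belonging to a given step, the earlier steps are ideal and the later steps are real. The given step therefore acts on buffers in the state $\boldsymbol\Phi_z$, uncorrelated with everything else. By \eqref{eq:noise}, \eqref{eq:refill} and \eqref{eq:serve}, it contributes $\varepsilon^2$ times an explicit expression, plus a remainder $O(\varepsilon^3)$. The later steps contract the trace norm, so these remainders add up to $O(\varepsilon^3\ell)$.

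Each explicit expression is a sum of boundedly many products $X\otimes\phi$. Here $X$ acts on the user and the register and has bounded trace norm, and $\phi$ is $\boldsymbol\Phi_z$ multiplied by at most two coordinates. The reference evolution preserves this form and does not increase $\|X\|_1$. On such products, each real step differs from the reference step by $O(\varepsilon)$. Each ideal step also differs from the reference step by $O(\varepsilon)$. In every term we may therefore replace all earlier and later steps by reference steps, at a total cost $O(\varepsilon^3\ell^2)$. It remains to show that the resulting coefficient of $\varepsilon^2$ is $O(\sqrt\ell)$.

\emph{Terms containing $\cZ_\mu$.} Fix $a$ and $\mu$. Write $\cZ_\mu$ as a linear combination of two maps which preserve Hermiticity and annihilate the trace, and let $\cZ$ be one of them. The Choi operators of $\cI$ are uniformly positive definite, so $\cI\pm\lambda\cZ$ are instruments for some constant $\lambda>0$. For $s\in\{\pm1\}^\ell$, modify the reference evolution by using $\cI+s_t\lambda\cZ$ at each time $t$ with $a_t=a$. Let $\omega_s$ be the resulting state of the user and the register. The sum over $t$ of the terms with $\cZ$ inserted at time $t$ is
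\[
\lambda^{-1}\,\E_s\big[(s_1+\dots+s_\ell)\,\omega_s\big],
\]
where $s$ is uniformly distributed. Its trace norm is at most $\sqrt\ell/\lambda$.

\emph{The other terms.} Their sum is $\sum_h\omega_h\otimes\sum_a\mathcal K_{a,h}(\boldsymbol\Phi_z)$. Here $h$ is the content of the register, $\omega_h$ is the corresponding subnormalized final state in the reference evolution, and $\mathcal K_{a,h}$ acts on buffer $a$. The three phases of the round give
\begin{align*}
\mathcal K_{a,h}&=\cG[\ell_a\Sigma_a+\Sigma_a\Delta_a\Sigma_a]+\frac{\lceil c_1\ell_a\rceil}{c_1}\big(\cH_z+\cG[N_a]\big)+\cG[\ell K_a]\\
&=\ell_a\big(\cH_z+2\cG[\Sigma_a]\big)+\cG[\Sigma_a\Delta_a^+\Sigma_a]+\Big(\frac{\lceil c_1\ell_a\rceil}{c_1}-\ell_a\Big)\big(\cH_z+\cG[N_a]\big).
\end{align*}
The first summand annihilates $\boldsymbol\Phi_z$ by \eqref{eq:balance}. Hence $\|\mathcal K_{a,h}(\boldsymbol\Phi_z)\|_1=O(\|\Delta_a^+\|+1)$. In the reference evolution the rule affects neither the user nor the records. The records are thus independent of the rule, and their law lies in $\mathcal P$. By Lemma \ref{lem:forecast}, these terms also add up to $O(\sqrt\ell)$. Discarding the register completes the proof.
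\end{proof}

\subsection{The complete simulator}\label{sec:end}

Fix $0<\eta<\gamma-c_1$. The simulator first spends $\lceil\eta m\rceil$ calls on ordinary process tomography. This estimates $J'_\theta$ with mean square error $O(1/m)$. It takes $\hat\theta\in\Theta_1$ with $J'_{\hat\theta}$ nearest to the estimate. By (H2), the map $\theta\mapsto J'_\theta$ has a Lipschitz inverse on the compact set $\Theta_1$. So $\E|\hat\theta-\theta|^2=O(1/m)$, uniformly for $\theta\in\Theta_1$.

The simulator then prepares the buffers in the known state $\boldsymbol\Phi_0$ and runs $\lceil m/\ell\rceil$ rounds, filling up the last one with dummy requests. Suppose that $|\theta-\hat\theta|\le\varepsilon$. By \eqref{eq:lip}, replacing the initial state by $\boldsymbol\Phi_z$ costs $O(|\theta-\hat\theta|/\varepsilon)$. Lemma \ref{lem:round} then applies to each round in turn. The error, conditional on $\hat\theta$, is
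\[
O\Big(\frac{|\theta-\hat\theta|}{\varepsilon}+\frac{m\varepsilon^2}{\sqrt\ell}+m\varepsilon^3\ell\Big).
\]
This bound is trivially true when $|\theta-\hat\theta|>\varepsilon$. Take $\varepsilon=m^{-9/20}$ and $\ell=\lceil m^{3/10}\rceil$, and average over $\hat\theta$. All three terms are then $O(m^{-1/20})$. The number of calls is at most
\[
\lceil\eta m\rceil+\lceil m/\ell\rceil\big(c_1\ell+O(1)\big)=(\eta+c_1+o(1))\,m,
\]
which is below $\gamma m$ for large $m$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}(ii)}\label{app:conv}

Quantities without a parameter are evaluated at $\theta_0$. Fix a state $\sigma>0$ on $A$. Let $\psi$ and $O_j$ be given by Lemma \ref{lem:dual} for the target, and subtract constants so that the $O_j$ have mean zero at $\theta_0$. Put $\Psi=\psi^{\otimes m}$; we use the same symbol for the corresponding density matrix. For a cutoff $Q>0$, define
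\[
\hat O_j=\frac1{\sqrt m}\sum_{t=1}^mO_j^{(t)},\qquad X_j=\chi_Q(\hat O_j),\qquad\chi_Q(s)=\max\{-Q,\min\{s,Q\}\}.
\]
Let $\cN_m=\Xi_m[\cS_{\theta_0}]$, and let $N_m$ be the noise matrix \eqref{eq:N} of the $X_j$ for $\cN_m$ and the probe $\Psi$.

\emph{Step 1: an inequality valid for every protocol.} Write $\mathbf J=J'^{\otimes n}$ and
\[
\mathbf Y_\alpha=\frac1{\sqrt m}\sum_{t=1}^nJ'^{\otimes(t-1)}\otimes Y'_\alpha\otimes J'^{\otimes(n-t)} .
\]
Let $\cN_{m,\alpha}$ be the map with Choi operator $\Xi_m(\mathbf Y_\alpha)$, and define the real matrix
\[
(L_m)_{j\alpha}=\Tr[X_j\,\cN_{m,\alpha}(\Psi)].
\]
Each $Y'_\alpha$ is a multiple of a difference of two Choi operators of channels. So $\Xi_m$ produces a trace-annihilating map whenever at least one slot contains some $Y'_\alpha$ and the remaining slots contain $J'$.

Let $S_1,S_2,\dots$ be Kraus operators of $\Xi_m$. For an operator $M$, let $\hat M$ be the block row $(S_1M,S_2M,\dots)$, so that $\Xi_m(M_1M_2^*)=\hat M_1\hat M_2^*$. Put $V=V[\hat M]$ for $M=\mathbf J^{1/2}$, and $P_\alpha=V[\hat M_\alpha]$ for $M_\alpha=\mathbf Y_\alpha\mathbf J^{-1/2}$. By \eqref{eq:dil}, $V$ is a Stinespring isometry of $\cN_m$, and $\Tr_E(P_\alpha\rho V^*)=\cN_{m,\alpha}(\rho)$. In particular $V^*P_\alpha=0$, and
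\[
\big\langle(\one-VV^*)X_jV\Psi,\,P_\alpha\Psi\big\rangle=(L_m)_{j\alpha}.
\]

The number $\langle P_\alpha\Psi,P_\beta\Psi\rangle$ is the trace of the output, on the input $\Psi$, of the map with Choi operator $\Xi_m(\mathbf Y_\beta\mathbf J^{-1}\mathbf Y_\alpha)$. The terms in which $Y'_\beta$ and $Y'_\alpha$ occupy different slots contribute zero. For the remaining terms, place an operator $W$ in slot $t$ and $J'$ in the other slots. The output trace is a positive linear functional of $W$ which equals $1$ on all Choi operators of channels. It vanishes on the kernel of $\Tr_{B'}$, so it equals $\Tr[(\sigma_t^T\otimes\one)W]$ for some state $\sigma_t$ on $A'$. Hence
\[
\langle P_\alpha\Psi,P_\beta\Psi\rangle=F'(\tau_m)_{\alpha\beta},\qquad\tau_m=\frac1m\sum_{t=1}^n\sigma_t,\qquad\Tr\tau_m\le\gamma .
\]
The Gram matrix of all these vectors is
\begin{equation}\label{eq:gram}
\begin{pmatrix}N_m&L_m\\L_m^T&F'(\tau_m)\end{pmatrix}\ge0 .
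\end{equation}

\emph{Step 2: the noise matrix.} For the channel $\cT^{\otimes m}$, the noise matrix of the $\hat O_j$ is exactly $F(\sigma)^{-1}$, since terms from different tensor factors cancel in \eqref{eq:N}. In the product state $\cT^{\otimes m}(\Psi)$ we have
\[
\langle(X_j-\hat O_j)^2\rangle\le Q^{-2}\langle\hat O_j^4\rangle=O(Q^{-2}),
\]
uniformly in $m$. By the Gram representation in \eqref{eq:N}, the noise matrix of the $X_j$ for $\cT^{\otimes m}$ is $F(\sigma)^{-1}+O(1/Q)$. Replacing $\cT^{\otimes m}$ by $\cN_m$ changes each entry by at most $3Q^2\|\cN_m-\cT^{\otimes m}\|_\diamond$. Therefore
\begin{equation}\label{eq:Nlim}
\limsup_{m\to\infty}\|N_m-F(\sigma)^{-1}\|=O(1/Q).
\end{equation}

\emph{Step 3: the means.} Let $\theta_m=\theta_0+u/\sqrt m$. Write $J'_{\theta_m}=J'+hY$, with $J'\pm Y\ge0$ and $h=O(|u|/\sqrt m)$. For independent uniform signs $s_t$,
\[
(J'+hY)^{\otimes n}=\E_s\Big[\prod_t(1+hs_t)\ \bigotimes_t(J'+s_tY)\Big].
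\]
The protocol maps each tensor product on the right to a channel. So the terms of order at least two in $h$ contribute to $\Xi_m[\cS_{\theta_m}]$ a map of diamond norm at most
\[
\E_s\Big|\prod_t(1+hs_t)-1-h\sum_ts_t\Big|\le\big((1+h^2)^n-1-nh^2\big)^{1/2}\le nh^2,
\]
provided that $nh^2\le1$. Consequently, for small $u$,
\begin{equation}\label{eq:mean}
\Tr\big[X_j(\Xi_m[\cS_{\theta_m}]-\cN_m)(\Psi)\big]=\Big(L_m\sqrt m\big(x'(\theta_m)-x'(\theta_0)\big)\Big)_j+O(Q|u|^2).
\end{equation}
By hypothesis, the two channels on the left may be replaced by $\cT_{\theta_m}^{\otimes m}$ and $\cT^{\otimes m}$, up to $o(1)$. In the state $\cT_{\theta_m}^{\otimes m}(\Psi)$, the observable $\hat O_j$ is a normalized sum of independent bounded variables, and its mean tends to $(Dx\,u)_j$. By the central limit theorem, the left side of \eqref{eq:mean} tends to
\[
\E\,\chi_Q\big((Dx\,u)_j+\zeta_j\big)-\E\,\chi_Q(\zeta_j),
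\]
where $\zeta_j$ is a centred normal variable whose law does not depend on $Q$ or $u$.

\emph{Step 4: limits.} Pass to a subsequence along which $\tau_m\to\tau$. For fixed $Q$, the matrices $N_m$ and $L_m$ are bounded, by \eqref{eq:Nlim} and \eqref{eq:gram}. Let $(N^Q,L^Q)$ be a limit point. Take the limit in \eqref{eq:mean}, and then differentiate at $u=0$. This shows that the $j$th row of $L^QDx'$ is $\Pr(|\zeta_j|<Q)$ times the $j$th row of $Dx$.

Now let $Q\to\infty$. Then $N^Q\to F(\sigma)^{-1}$, and the $L^Q$ stay bounded by \eqref{eq:gram}. Any limit point $L$ is admissible and satisfies \eqref{eq:block}. Thus $\tau$ covers $\sigma$, and $\Tr\tau\le\gamma$.

Finally, an arbitrary state satisfies $\sigma\le(1-\eta)^{-1}\sigma_\eta$, where $\sigma_\eta=(1-\eta)\sigma+\eta\one/d_A>0$. If $\tau$ covers $\sigma_\eta$, then $(1-\eta)^{-1}\tau$ covers $\sigma$. Letting $\eta\to0$ gives $c(\theta_0)\le\gamma$. \hfill$\square$

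\section{Proof of Theorem \ref{thm:store}}\label{app:store}

\emph{Converse.} For a storing protocol, the output trace in Step 1 of appendix \ref{app:conv} equals the trace of the stored operator. It does not depend on $\Psi$, so $\tau_m$ does not depend on $\sigma$. A single limit point $\tau$ then covers every $\sigma>0$. For each $\eta\in(0,1)$, the operator $(1-\eta)^{-1}\tau$ covers every state. Hence $c_{\rm st}(\theta_0)\le\gamma$.

\emph{Achievability.} Fix $\theta_0\in\Theta_0$, and choose $\tau>0$ with $\Tr\tau<\gamma$ which covers every state at $\theta_0$. We construct an auxiliary family of states which carries exactly the information $F'(\tau)$.

By a real congruence, $F'(\tau)^{-1}$ becomes a direct sum of blocks $(1)$ and $\left(\begin{smallmatrix}1&ir\\-ir&1\end{smallmatrix}\right)$ with $0<r<1$. To see this, first make the real part the identity, and then bring the antisymmetric imaginary part to normal form. For a block of the second kind, take a qubit in the state $(\one+r\sigma_z)/2$ with the Pauli observables $\sigma_x,\sigma_y$. For a block of the first kind, take a maximally mixed qubit with the observable $\sigma_x$. Let $\rho$ be the product state of these qubits. Undoing the congruence gives observables $X_\alpha$ with
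\[
\Tr(\rho X_\alpha)=0,\qquad\Tr(\rho X_\alpha X_\beta)=\big(F'(\tau)^{-1}\big)_{\alpha\beta}.
\]
The complex span $\mathcal W$ of the operators $X_\alpha\rho$ is closed under adjoints, as one checks on each qubit.

The information matrix \eqref{eq:F} of $\rho$ is the Gram matrix for the inner product $\langle W_1,W_2\rangle=\Tr(W_2\rho^{-1}W_1^*)$ on traceless operators. In this inner product, $\langle X_\alpha\rho,W\rangle=\Tr(X_\alpha W)$. The $X_\alpha\rho$ have Gram matrix $F'(\tau)^{-1}$, so their dual basis $\dot\rho_\alpha$ in $\mathcal W$ has Gram matrix $F'(\tau)$. Each $\dot\rho_\alpha$ is Hermitian, because its adjoint also lies in $\mathcal W$ and has the same traces against all $X_\beta$. Define
\[
\rho_\theta=\rho+\sum_\alpha\big(x'_\alpha(\theta)-x'_\alpha(\theta_0)\big)\dot\rho_\alpha .
\]
Near $\theta_0$ this is a family of full rank states, that is, of channels with one-dimensional input, and it satisfies (H1) and (H2).

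For the conversion of $\cS_\theta$ into $\rho_\theta$, the real linear map $Y'_\alpha\mapsto\dot\rho_\alpha$ is admissible and gives equality in \eqref{eq:cover}. The cost of this conversion at $\theta_0$ is at most $\Tr\tau$.

For the conversion of $\rho_\theta$ into $\cT_\theta$, let $\sigma$ be a state, and choose an admissible $L$ with $L^TF(\sigma)L\le F'(\tau)$. For a traceless operator $W$, put $w_\alpha=\Tr(X_\alpha W)$. The map $W\mapsto Lw$ is real on Hermitian operators and is admissible. The operator $\sum_\alpha w_\alpha\dot\rho_\alpha$ is the orthogonal projection of $W$ onto $\mathcal W$, so
\[
(Lw)^*F(\sigma)(Lw)\le w^*F'(\tau)w\le\langle W,W\rangle .
\]
The cost of this conversion at $\theta_0$ is at most $1$.

Apply Theorem \ref{thm:main}(i) to both conversions, with the compact set $\{\theta_0\}$ and a small slack $\eta>0$. The first produces $m_1=\lceil(1+\eta)m\rceil$ copies of $\rho_\theta$ from at most $(\Tr\tau+\eta)m_1$ calls. These copies are stored, and the second conversion uses them to serve the user. The risk is $O(m^{-1/20})$ on a neighbourhood of $\theta_0$. For small $\eta$ and large $m$, the number of calls is at most $\gamma'm$ for some $\gamma'<\gamma$.

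Finitely many such open neighbourhoods cover a compact neighbourhood of $\Theta_0$. Use a further small fraction of the calls for a preliminary estimate, as in section \ref{sec:end}. By the Lebesgue number lemma and Chebyshev's inequality, this selects a neighbourhood containing $\theta$, except with probability $O(1/m)$. The resulting simulator is storing, makes at most $\gamma m$ calls, and has risk $O(m^{-1/20})$. \hfill$\square$

\end{document}
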